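\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Sample Complexity of Q-Learning for\\
Stochastic Shortest Path Problems and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast Q-learning converges on undiscounted stochastic
shortest path problems, in which some policies may never terminate.
The Bellman operator of such a problem need not be a contraction in any norm,
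and the existing convergence theory is asymptotic.
We first prove a converse Lyapunov theorem: the Bellman equation has a unique
solution if and only if that solution is enclosed by arbitrarily small boxes
whose corners satisfy an exponential drift inequality.
From this we obtain a last-iterate bound of order $t^{-1/2}$ for every problem
that satisfies the Bertsekas--Tsitsiklis conditions and has bounded costs of
either sign. The sampling may be asynchronous and history-dependent.
Now suppose the costs are nonnegative with mean at least $\cmin$, the optimal
values and costs are of order at most $B$, and there are $d$ state-action pairs.
Then synchronous Q-learning reaches accuracy $\e$ with probability $1-\eta$ in
$O(B^4 \cmin^{-2} \e^{-2} \ln (2dB/(\cmin \eta)))$ iterations, for every
$\e \le B$. The same holds for minimax Q-learning in zero-sum games.
We prove a lower bound of order $B^4 \cmin^{-2} \e^{-2} \ln d$ for expected
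error $\e$, valid for every deterministic step size sequence, and we show that
costs of both signs require one more power of the horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}

Q-learning, due to Watkins \cite{WD92}, solves the Bellman equation of a Markov
decision process (MDP) from sampled transitions.
In many applications there is no discount factor. The agent pays a cost at each
step until it reaches a goal, and a poor policy may never get there.
This is the stochastic shortest path (SSP) problem \cite{BT91}.

We describe the algorithm in a form that includes two-player games.
There are finitely many states, together with a terminal state $\partial$.
At a state $s \neq \partial$, a minimizer and a maximizer choose actions $a$ and
$a'$ from finite sets. The triple $i = (s,a,a')$ produces a random pair
$\xi = (c,s')$, consisting of a cost and a next state, with law $P_i$.
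Let $d$ be the number of triples. For $Q \in \R^d$, put $v_Q(\partial) = 0$ and
\begin{equation}\label{eq:F}
v_Q(s) := \min_x \max_y \sum_{a,a'} x_a y_{a'} Q(s,a,a'), \qquad
F_i(Q,\xi) := c + \gamma v_Q(s'),
\end{equation}
where $x,y$ range over probability vectors and $\gamma \in (0,1]$.
Our main interest is in $\gamma = 1$.
The game is an MDP if the maximizer always has a single action, and it is
\emph{turn-based} if at each state one of the players has a single action.
The Bellman operator is $(TQ)(i) := \E F_i(Q,\xi)$, with $\xi \sim P_i$.
To find a fixed point $Q^*$ of $T$, one iterates
\begin{equation}\label{eq:Q}
Q_{t+1}(i) = (1-\alpha_t(i)) Q_t(i) + \alpha_t(i) F_i(Q_t,\xi_{t+1}(i)),
\end{equation}
where $\alpha_t(i) = 0$ if $i$ is not sampled at time $t$.
For an MDP this is Q-learning, and for a game it is minimax Q-learning
\cite{Lit94}.

A stationary policy of an MDP is \emph{proper} if it terminates almost surely
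from every state. The standard conditions of Bertsekas and Tsitsiklis
\cite{BT91} are that a proper policy exists, and that each improper policy has
infinite cost from some state. They imply that $Q^*$ exists and is unique.
Under these conditions Tsitsiklis \cite{Tsi94} proved that $Q_t \to Q^*$
provided the iterates are bounded; see also \cite{ABB02}.
Boundedness for costs of both signs was established nearly twenty years later by
Yu and Bertsekas \cite{YB13}, and Yu \cite{Yu14} treated a class of games.
These results give no rate. To our knowledge, the finite-time behavior of
Q-learning under the Bertsekas--Tsitsiklis conditions has remained open.

The obstacle is the absence of a contraction.
The finite-time analyses in \cite{EM03,Wai19,QW20,CMSS20,LCCWC24} assume that $T$
is a contraction, and among them \cite{LCCWC24} finds the correct power of the
horizon in the discounted case.
One improper policy is enough to destroy this property, and also to violate the
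stability criterion of Borkar and Meyn \cite{BM00}; see Example \ref{ex:wait}.
For operators that are merely nonexpansive, \cite{BC24} bounds the residual
$\nm{TQ_t-Q_t}$ at the rate $t^{-1/6}$ under martingale noise of bounded
variance, and \cite{BZ24} obtains slower rates under Markovian noise.
Faster rates have recently been proved for average-reward variants of Q-learning
\cite{CCSW26,KCSB26}, which solve a different equation.
The sample complexity and regret bounds known for SSP problems, such as
\cite{CJJL21,CTPL23}, concern other algorithms and nonnegative costs.

The present paper answers the question, with upper and lower bounds.
Our Lyapunov function is the distance from $Q_t$ to a box around $Q^*$.
Because each \emph{sampled} map $F_i(\cdot,\xi)$ preserves order, the noise has
to be controlled only at the two extreme corners of the box. These are
deterministic, so no prior bound on the iterates or on their variance is needed.
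Theorem \ref{thm:conv} shows that suitable boxes exist exactly when $Q^*$ is
unique. For positive costs, Theorem \ref{thm:pos} constructs much better boxes,
by applying a concave and a convex function to the entries of $Q^*$.
Theorems \ref{thm:as} and \ref{thm:rate} turn boxes into almost sure convergence
and into finite-time bounds.
The resulting rates are collected in Theorem \ref{thm:main}, and Theorem
\ref{thm:low} shows that no deterministic step size sequence can improve their
dependence on the horizon.

Section \ref{sec:main} states and discusses the results, and Section
\ref{sec:proofs} proves them. Examples are given in Section \ref{sec:ex}, and
some remaining questions in Section \ref{sec:conc}.

\section{Statements of Main Results}\label{sec:main}

\subsection{List of Assumptions}

We write $\nm{\cdot}$ for the maximum norm and $\one$ for the vector of ones.
Inequalities between vectors hold componentwise.
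The symbols $C, C'$ denote positive absolute constants that may change from line
to line. The assumptions on the problem are drawn from the following list.
\begin{enumerate}
\item[(F1)] If $r \ge 0$ and $Q \le Q' + r\one$, then
$F_i(Q,\xi) \le F_i(Q',\xi) + r$ for all $i$ and $\xi$.
\item[(F2)] The operator $T$ has exactly one fixed point $Q^*$.
\item[(F3)] $|F_i(0,\xi)| \le \cmax$ almost surely, for every $i$.
\item[(F3$'$)] $\E [F_i(0,\xi)^2] < \infty$ for every $i$.
\item[(P)] $F$ has the form \eqref{eq:F}, and $T$ has a fixed point $Q^*$.
Under every $P_i$,
\[
c \ge 0 \mbox{ a.s.}, \qquad \E c \ge \cmin > 0, \qquad
c + \gamma v_{Q^*}(s') \le B \mbox{ a.s.}
\]
In this case we call $h := B/\cmin \ge 1$ the \emph{horizon}.
\end{enumerate}
Every map of the form \eqref{eq:F} satisfies (F1), and for such a map (F3) says
that the costs are bounded. Results that assume only (F1)--(F3) do not need the
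form \eqref{eq:F}.

The vector $Q_0$ is deterministic. Let $\{\F_t\}_{t \ge -1}$ be a filtration to
which the samples $\xi_t(i)$ are adapted. The assumptions on sampling are these.
\begin{enumerate}
\item[(S1)] Each $\alpha_t(i) \in [0,1]$ is $\F_t$-measurable.
Whenever $\alpha_t(i) > 0$, the conditional law of $\xi_{t+1}(i)$ given $\F_t$
is $P_i$.
\item[(S2)] We have $\alpha_t(i) = \bar\alpha_t \chi_t(i)$, where $\bar\alpha_t$
is deterministic and $\chi_t(i) \in \{0,1\}$ is $\F_t$-measurable.
There are an integer $\tau \ge 1$ and a number $\mu \in (0,1]$ such that
\[
\E \Big[ \sum_{k=t}^{t+\tau-1} \chi_k(i) \;\Big|\; \F_{t-1} \Big] \ge \mu\tau
\quad \mbox{a.s., for all } t \ge 0 \mbox{ and all } i .
\]
\end{enumerate}
The algorithm is \emph{synchronous} if $\chi_t(i) = 1$ always and all samples are
independent. Then $\mu = \tau = 1$.

\subsection{Restatement of the Theorems of Yu--Bertsekas and Li et al.}

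The two closest earlier results are summarized here for comparison.
Neither is used in our proofs.

\begin{theorem}\label{thm:YB} (\cite{Tsi94,YB13}.)
Consider an MDP with $\gamma = 1$ that satisfies the Bertsekas--Tsitsiklis
conditions, (F3$'$) and (S1). Suppose that
\begin{equation}\label{eq:RM}
\sum_t \alpha_t(i) = \infty, \qquad \sum_t \alpha_t(i)^2 < \infty
\quad \mbox{a.s., for every } i .
\end{equation}
Then $Q_t \to Q^*$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:Li} (\cite{LCCWC24}.)
Consider an MDP with $\gamma < 1$ and costs in $[0,1]$, and let $\e \in (0,1]$.
With suitable step sizes, synchronous Q-learning achieves
$\nm{Q_t - Q^*} \le \e$ with high probability after $(1-\gamma)^{-4}\e^{-2}$
iterations, up to a polylogarithmic factor.
For rescaled linear step sizes, this number is necessary in the worst case, up to
a polylogarithmic factor.
\end{theorem}

The first result also allows communication delays. The second has an
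asynchronous version for a fixed behavior policy.

\subsection{Preliminaries}

We use the following special case of the Robbins--Siegmund theorem, and a reverse
Chernoff bound.

\begin{lemma}\label{lem:RS} (\cite{RS71}.)
Let $z_t, x_t, y_t$ be nonnegative adapted processes with
$\E[z_{t+1} | \F_t] \le z_t + x_t - y_t$ and $\sum_t x_t < \infty$ almost surely.
Then, almost surely, $z_t$ has a finite limit and $\sum_t y_t < \infty$.
\end{lemma}

\begin{lemma}\label{lem:KY} (\cite{KY15}.)
Let $S$ be binomial with parameters $M$ and $q \le 1/2$.
If $0 < u \le 1/2$ and $u^2 Mq \ge 3$, then
$\Pr\{ S \le (1-u)Mq \} \ge \exp(-9u^2 Mq)$.
\end{lemma}

\begin{definition}\label{def:br}
Let $Q^*$ be a fixed point of $T$, and let $\e,\delta,\beta > 0$.
A pair of vectors $(L,U)$ is an \textbf{$(\e,\delta,\beta)$-bracket} if
$\nm{L-Q^*} \le \e$, $\nm{U-Q^*} \le \e$, and for every $i$,
\begin{equation}\label{eq:br}
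\E\, e^{\beta (F_i(U,\xi) - U(i))} \le e^{-\beta\delta}, \qquad
\E\, e^{\beta (L(i) - F_i(L,\xi))} \le e^{-\beta\delta} .
\end{equation}
For $R,\sigma > 0$ and $H \ge 1$, the problem is of \textbf{type $(R,H,\sigma)$}
if it has an $(\e, \e/H, \e/\sigma^2)$-bracket for every $\e \in (0,R]$.
\end{definition}

One may think of $H$ as a time to termination, and of $\sigma^2$ as the variance
accumulated during that time. By Jensen's inequality, a problem keeps its type
when $H$ or $\sigma$ is increased.

Under (F2), define the condition number of the Bellman equation by
\[
\kappa(R) := \sup \left\{ \frac{\nm{Q-Q^*}}{\nm{TQ-Q}} :
0 < \nm{Q-Q^*} \le R \right\} .
\]
Under (F1), $T$ is nonexpansive, so that $\kappa(R) \ge 1/2$.
Under (F3), put $D(R) := 2(\cmax + \nm{Q^*} + R)$.

\subsection{Theorem Statements}

The first two theorems produce brackets.

\begin{theorem}\label{thm:conv}
Assume (F1) and (F3), and let $Q^*$ be a fixed point of $T$.
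\begin{enumerate}
\item (F2) holds if and only if, for every $\e > 0$, there is an
$(\e,\delta,\beta)$-bracket for some $\delta,\beta > 0$.
\item If (F2) holds and $\kappa = \kappa(R) < \infty$, then the problem is of
type $(R, 4\kappa, D(R)\sqrt{\kappa})$.
\item For an MDP or a turn-based game, (F2) implies that $\kappa(R) < \infty$ for
every $R$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pos}
Under (P), the fixed point is unique, it lies in $[0,B]^d$, and the problem is of
type $(B,4h,4B)$.
\end{theorem}

The next two theorems concern the iterates.

\begin{theorem}\label{thm:as}
Assume (F1), (F2), (F3$'$), (S1) and \eqref{eq:RM}.
Then $Q_t \to Q^*$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume (F1), (S1) and (S2). Suppose that the problem is of type $(R,H,\sigma)$
and that $\nm{Q_0-Q^*} \le R$. Given $\eta \in (0,1)$, set
\begin{equation}\label{eq:steps}
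\ell := \ln \frac{1000\, dH}{\mu\eta}, \qquad
t_0 := \left\lceil \frac{\ell}{\mu}
\left( \frac{256\,\sigma^2H^2}{R^2} + 320 H\tau \right) \right\rceil, \qquad
\bar\alpha_t := \frac{128 H}{\mu (t+t_0)} .
\end{equation}
Then for each $t \ge 1$, with probability at least $1-\eta$,
\begin{equation}\label{eq:rate}
\nm{Q_t-Q^*} \le 224\, \sigma H \sqrt{\frac{\ell}{\mu t}}
+ 4500\, \frac{RH\tau\ell}{\mu t} .
\end{equation}
\end{theorem}

Substituting the types from Theorems \ref{thm:conv} and \ref{thm:pos} into
Theorem \ref{thm:rate} yields our main upper bounds.

\begin{theorem}\label{thm:main}
Assume (S1) and (S2), and use the step sizes \eqref{eq:steps} for the relevant
type. For each $t \ge 1$, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item Consider an MDP or a turn-based game with bounded costs that satisfies
(F2). This includes every SSP problem with bounded costs that satisfies the
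Bertsekas--Tsitsiklis conditions. If $\nm{Q_0-Q^*} \le R$, then
$\kappa = \kappa(R)$ is finite, and
\[
\nm{Q_t-Q^*} \le C \left( D(R)\, \kappa^{3/2} \sqrt{\frac{\ell}{\mu t}}
+ \frac{R\kappa\tau\ell}{\mu t} \right), \qquad
\ell = \ln \frac{4000\, d\kappa}{\mu\eta} .
\]
\item Consider a game, not necessarily turn-based, that satisfies (P).
If $Q_0 \in [0,B]^d$, then
\[
\nm{Q_t-Q^*} \le C B h \left( \sqrt{\frac{\ell}{\mu t}}
+ \frac{\tau\ell}{\mu t} \right), \qquad
\ell = \ln \frac{4000\, dh}{\mu\eta} .
\]
\end{enumerate}
\end{theorem}

The last theorem shows that both leading terms are of the right order.

\begin{theorem}\label{thm:low}
Consider synchronous Q-learning with $\gamma = 1$, $Q_0 = 0$, and deterministic
step sizes $\bar\alpha_k \in [0,1]$. Let $d \ge 4$ and $t \ge 1$.
\begin{enumerate}
\item For $B > 0$ and $h \ge 40$, let $\mathcal{M}$ be the class of MDPs with at
most $d$ state-action pairs that satisfy (P) with $\cmin = B/h$. Then
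\[
\frac{B}{C} \min \left\{ 1, h \sqrt{\frac{\ln d}{t}} \right\}
\le \inf_{\{\bar\alpha_k\}} \sup_{\mathcal{M}} \E \nm{Q_t-Q^*}
\le C B \min \left\{ 1, h \sqrt{\frac{\ln (dt)}{t}} \right\} .
\]
The lower bound holds on a single MDP, independent of $t$ and of the step sizes,
in which every cost equals $B/h$.
\item For every integer $N \ge 20$, there is an MDP with at most $d$ pairs, costs
in $[-2,2]$ of mean $1/N$, $Q^* = \one$ and $\kappa(1) \le N$, on which every
step size sequence gives
\[
\E \nm{Q_t-Q^*} \ge \frac{1}{C}
\min \left\{ 1, N^{3/2} \sqrt{\frac{\ln d}{t}} \right\} .
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Theorems}

\subsubsection{Theorems \ref{thm:conv} and \ref{thm:pos}}

A bracket satisfies $TU \le U - \delta\one$ and $TL \ge L + \delta\one$.
Thus the distance to the box $[L,U]$ is a Lyapunov function for
$\dot Q = TQ - Q$. Converse theorems with box-shaped level sets are known for
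deterministic monotone systems \cite{DIRR15}. Here we need their quantitative
dependence on $\kappa$, and the exponential form \eqref{eq:br}.
The curvature used to prove Theorem \ref{thm:pos} takes the place of the total
variance estimates in \cite{AMK13,LCCWC24}.

For an MDP, $\kappa$ measures sensitivity to a small subsidy.
Suppose $Q^g$ solves the Bellman equation with every cost lowered by $g > 0$, and
put $w = Q^*-Q^g$. Then
\[
\kappa(R) \le \max\{ \nm{w}, R \}/g .
\]
To see this, note that $T$ is concave. Hence, for $\lambda \in (0,1]$, we have
$T(Q^*+\lambda w) \le Q^* + \lambda w - \lambda g \one$ and
$T(Q^*-\lambda w) \ge Q^* - \lambda w + \lambda g \one$.
By Lemma \ref{lem:corner}(1) below, $\nm{TQ-Q} < \lambda g$ implies
$\nm{Q-Q^*} \le \lambda\nm{w}$. If instead $\nm{TQ-Q} \ge g$, the ratio in the
definition of $\kappa(R)$ is at most $R/g$.

\subsubsection{Theorems \ref{thm:as} and \ref{thm:rate}}

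Theorem \ref{thm:as} extends Theorem \ref{thm:YB}, without delays, to every game
and every map satisfying (F1) for which the fixed point is unique.
Pairing a converse Lyapunov theorem with the Robbins--Siegmund theorem, so that
boundedness need not be assumed, is a technique found in \cite{Vid23}. The
converse theorem there requires a twice differentiable and globally exponentially
stable vector field, and SSP problems need have neither property.
Subtracting a running average of the noise and then arguing by monotonicity goes
back to \cite{Tsi94}; related comparisons appear in \cite{EM03,YB13,Wai19}.

Assumption (S2) covers a single trajectory that restarts upon termination.
If the visited triples form an ergodic Markov chain with smallest stationary
probability $\pi_{\min}$ and mixing time $t_{\rm mix}$, one can take
$\mu = \pi_{\min}/4$ and $\tau = O(t_{\rm mix} \ln (2/\pi_{\min}))$.
No stationarity is required, however. If all states communicate once restarts are
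included, then (S2) holds for any history-dependent rule whose action
probabilities are bounded away from zero.

\subsubsection{Theorems \ref{thm:main} and \ref{thm:low}}

The two bounds in the first part of Theorem \ref{thm:low} agree up to a constant
when $t$ is at most a fixed power of $d$, and up to a factor $O(\sqrt{\ln (2t)})$
in general. So the worst-case sample complexity of Q-learning under (P), per
state-action pair, is
\[
\tilde\Theta \left( \frac{B^2h^2}{\e^2} \right)
= \tilde\Theta \left( \frac{B^4}{\cmin^2 \e^2} \right),
\qquad 0 < \e \le B/C .
\]
This is larger by a factor $h$ than the minimax complexity of the related task of
finding an $\e$-optimal policy \cite{CTPL23}.
By the second part, the power of the horizon rises from two to three if the costs
are positive only on average.
The hard instances have no improper policies. Thus, in terms of these parameters,
improper policies do not increase the worst-case complexity.

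\section{Proofs of the Theorems}\label{sec:proofs}

The map $(Q,\xi) \mapsto -F_i(-Q,\xi)$ satisfies (F1) whenever $F_i$ does, and it
drives the iterates $-Q_t$. Hence each statement about $U$ that is derived from
(F1) has a mirror image for $L$, which we use without further proof.

\subsection{Proof of Theorem \ref{thm:conv}}

\begin{lemma}\label{lem:corner}
Assume (F1) and (F3$'$).
\begin{enumerate}
\item If $TU \le U - \delta\one$ and $\nm{TQ-Q} < \delta$, then $Q \le U$.
\item Assume also (F2), and let
$\rho(\e) := \min \{ \nm{TQ-Q} : \nm{Q-Q^*} = \e \}$. Then $\rho(\e) > 0$.
For each $\delta \in (0,\rho(\e))$ there are $L,U$ within distance $\e$ of $Q^*$
such that $TU = U - \delta\one$ and $TL = L + \delta\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $r := \max_i (Q(i)-U(i)) > 0$.
By (F1), $TQ \le TU + r\one \le U + (r-\delta)\one$.
At a maximizing index this reads $(TQ)(i) \le Q(i) - \delta$, a contradiction.

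(2) Positivity of $\rho(\e)$ follows from compactness and continuity of $T$.
On the box $[Q^*,Q^*+\e\one]$, (F1) gives $Q^* \le TQ \le Q^*+\e\one$.
So the map $Q \mapsto \min\{ TQ + \delta\one, Q^*+\e\one \}$ sends this box into
itself, and has a fixed point $U$ by Brouwer's theorem.
Both terms in the minimum are at least $TU$, so $TU \le U \le TU + \delta\one$.
Thus $\nm{TU-U} < \rho(\e)$, which rules out $\nm{U-Q^*} = \e$.
Every component of $U$ is therefore strictly below that of $Q^*+\e\one$, and
$U = TU + \delta\one$.
\end{proof}

\begin{proof}[Proof of the theorem]
Assume (F2), let $\e \le R$, and take $L,U$ from Lemma \ref{lem:corner}(2) with
some $\delta_0 \in (0,\rho(\e))$. By (F1) and (F3), the variable $F_i(U,\xi)$
lies in an interval of length $D = D(R)$. Hoeffding's lemma gives
\[
\E\, e^{\beta (F_i(U,\xi) - U(i))} \le e^{-\beta\delta_0 + \beta^2D^2/8}
\le e^{-\beta\delta_0/2} \quad \mbox{for } 0 < \beta \le 4\delta_0/D^2 .
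\]
So $(L,U)$ is an $(\e,\delta_0/2,\beta)$-bracket.
Conversely, given a bracket, Jensen's inequality and Lemma \ref{lem:corner}(1)
place every fixed point in $[L,U]$, hence within $\e$ of $Q^*$.
This proves the first part.

For the second part, note that $\rho(\e) \ge \e/\kappa$. Take
$\delta_0 = \e/(2\kappa)$ and $\beta = \e/(\kappa D^2)$.

For the third part, $v_Q(s)$ is a minimum or a maximum of components of $Q$.
If $\nm{x}$ is small enough, only components that attain this extremum for $Q^*$
can attain it for $Q^*+x$. Then $v_{Q^*+x}(s) - v_{Q^*}(s)$ is the minimum or
maximum of the corresponding components of $x$.
Hence, in a small ball around $Q^*$, the ratio defining $\kappa(R)$ is constant
along rays. Its supremum is therefore a supremum over a compact annulus, on which
the ratio is continuous by (F2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

\begin{proof}
If the smallest component of $Q^*$ were $-r < 0$, we would have
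$Q^* = TQ^* \ge (\cmin - r)\one$, which is impossible. So $Q^* \ge 0$.
Fix $i$, and write $V = v_{Q^*}(s')$ and $Z = c + \gamma V$.
Then $0 \le Z \le B$ and $\E Z = Q^*(i)$.
In particular $Q^* \in [0,B]^d$, and $V, c \in [0,B]$.

Given $\e \in (0,B]$, put $\lambda = \e/B$ and $\beta = \lambda/(16B)$.
On $[0,B]$ define
\[
\psi_\pm(x) := x \pm \lambda \left( x - \frac{x^2}{4B} \right) .
\]
Both functions vanish at zero, and $\psi_\pm'' = \mp \lambda/(2B)$. Moreover
\begin{equation}\label{eq:slopes}
1 + \lambda/2 \le \psi_+' \le 2, \qquad 0 \le \psi_-' \le 1 - \lambda/2 .
\end{equation}
Let $U = \psi_+(Q^*)$ and $L = \psi_-(Q^*)$, componentwise.
Both are within $\lambda B = \e$ of $Q^*$.

For any mixed strategies $x,y$, concavity gives
$\sum x_a y_{a'} U(s,a,a') \le \psi_+( \sum x_a y_{a'} Q^*(s,a,a') )$.
Since $\psi_+$ is nondecreasing, taking the min-max shows that
$v_U(s') \le \psi_+(V)$. This also holds at $s' = \partial$.
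Concavity further gives $\gamma\psi_+(V) \le \psi_+(\gamma V)$.
Both inequalities are reversed for the convex function $\psi_-$.
Together with \eqref{eq:slopes}, they yield
\begin{equation}\label{eq:dist}
\begin{aligned}
F_i(U,\xi) &\le c + \psi_+(\gamma V) \le \psi_+(Z) - \lambda c/2, \\
F_i(L,\xi) &\ge c + \psi_-(\gamma V) \ge \psi_-(Z) + \lambda c/2 .
\end{aligned}
\end{equation}

Next, $2\beta (\psi_\pm')^2 \le 8\beta = |\psi_\pm''|$.
Hence the functions $e^{2\beta\psi_+}$ and $e^{-2\beta\psi_-}$ are both concave,
and Jensen's inequality gives
\[
\E\, e^{\pm 2\beta (\psi_\pm(Z) - \psi_\pm(Q^*(i)))} \le 1 .
\]
Since $0 \le \beta\lambda c \le 1$ and $e^{-x} \le 1-x/2$ on $[0,1]$, we also
have $\E e^{-\beta\lambda c} \le e^{-\beta\lambda\cmin/2}$.
By \eqref{eq:dist} and the Cauchy--Schwarz inequality, both expectations in
\eqref{eq:br} are at most $e^{-\beta\lambda\cmin/4}$.
Thus $(L,U)$ is a bracket with $\delta = \e/(4h)$ and $\beta = \e/(4B)^2$.
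Uniqueness follows from the first part of Theorem \ref{thm:conv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:as}}

Given $U \in \R^d$ and $\delta > 0$, consider the recursion
\begin{equation}\label{eq:W}
W_{t+1}(i) = (1-\alpha_t(i)) W_t(i) + \alpha_t(i) \zeta_{t+1}(i), \qquad
\zeta_{t+1}(i) := F_i(U,\xi_{t+1}(i)) - U(i) + \delta .
\end{equation}
Note that $\zeta_{t+1}$ does not involve $Q_t$.
Call a time interval a \emph{sweep} if, for every $i$, the step sizes
$\alpha_t(i)$ over this interval sum to at least one.
The next lemma concerns a single sample path.

\begin{lemma}\label{lem:path}
Assume (F1). Let $m \le t$ and $r \ge 0$.
Suppose that $W_k \le (\delta/2)\one$ for $m \le k \le t$, and that
$Q_m - U - W_m \le r\one$. If $[m,t)$ contains $n \ge 0$ disjoint sweeps, then
\[
Q_t \le U + \big( \delta/2 + \max\{ r - n\delta/4, 0 \} \big) \one .
\]
\end{lemma}

\begin{proof}
Put $\Delta_k = Q_k - U - W_k$. By \eqref{eq:Q} and \eqref{eq:W},
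\[
\Delta_{k+1}(i) = (1-\alpha_k(i)) \Delta_k(i)
+ \alpha_k(i) \big[ F_i(Q_k,\xi_{k+1}(i)) - F_i(U,\xi_{k+1}(i)) - \delta \big] .
\]
Suppose that $\Delta_k \le M\one$ with $M \ge 0$.
Then $Q_k \le U + (M+\delta/2)\one$, so by (F1) the term in square brackets is at
most $M - \delta/2$. Hence the bound $\Delta_k \le M\one$ persists up to time
$t$. Over a sweep we have $\prod (1-\alpha_k(i)) \le 1/e$.
At the end of the next sweep, each component of $\Delta$ is therefore at most
$M - (\delta/2)(1-1/e) \le M - \delta/4$.
Start with $M = r$, and replace $M$ by $\max\{ M-\delta/4, 0 \}$ after each
sweep.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix $\e > 0$, and take $U$ from Lemma \ref{lem:corner}(2) with $\delta \le \e$.
Start \eqref{eq:W} from $W_0 = 0$. Whenever $\alpha_t(i) > 0$, the variable
$\zeta_{t+1}(i)$ has conditional mean zero, and its conditional variance is at
most some constant $K$. Hence
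\[
\E[ W_{t+1}(i)^2 | \F_t ] \le W_t(i)^2 + K\alpha_t(i)^2 - \alpha_t(i) W_t(i)^2 .
\]
By Lemma \ref{lem:RS}, $W_t(i)^2$ converges and
$\sum_t \alpha_t(i) W_t(i)^2 < \infty$ almost surely.
By \eqref{eq:RM}, the limit is zero.
So on almost every path there is an $m$ with $W_t \le (\delta/2)\one$ for all
$t \ge m$, and infinitely many disjoint sweeps follow $m$.
Lemma \ref{lem:path} with $r = \nm{Q_m-U-W_m}$ gives $Q_t \le Q^* + 2\e\one$ for
all large $t$. The mirror argument gives $Q_t \ge Q^* - 2\e\one$ for all large
$t$. Now let $\e \to 0$ along a sequence.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:main}}

\begin{proof}
Put $n_j = 2^j t_0$. Let \emph{stage $j$} consist of the $n_j$ times $k$ with
$n_j \le k+t_0 < n_{j+1}$. It starts at time $m_j = n_j - t_0$.
During this stage,
\[
\hat\alpha_j/2 \le \bar\alpha_k \le \hat\alpha_j := \frac{128H}{\mu n_j} ,
\]
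and $\hat\alpha_j \tau \le 1$ by the choice of $t_0$.
Let $J$ be the stage that contains $t$. For $0 \le j \le J$, define
\[
\ell_j := \ell + \min\{ j, J-j \}, \qquad
\e_j := \max \left\{ 2^{-j}R, \; 16\sigma H \sqrt{\frac{\ell_j}{\mu n_j}}
\right\} .
\]
Since $\ell \ge 1$, we have $\ell_j \le 2^j\ell$ and $\ell_j \le 2\ell_{j+1}$.
The first inequality and the choice of $t_0$ give $\e_j \le R = \e_0$.
The second gives $\e_j \le 2\e_{j+1}$.

Fix a stage $j$, and let $(L,U)$ be an $(\e_j,\delta,\beta)$-bracket with
$\delta = \e_j/H$ and $\beta = \e_j/\sigma^2$.

\emph{Step 1: the noise.}
Start \eqref{eq:W} from $W_{m_j} = 0$. Fix $i$, and put
$Y_k = \exp( \beta W_k(i)/\hat\alpha_j )$.
By \eqref{eq:br}, $\E[ e^{\beta\zeta_{k+1}(i)} | \F_k ] \le 1$ whenever
$\alpha_k(i) > 0$. By Jensen's inequality, this remains true when $\beta$ is
multiplied by $\alpha_k(i)/\hat\alpha_j \in [0,1]$. Therefore
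\[
\E[ Y_{k+1} | \F_k ] \le Y_k^{1-\alpha_k(i)}
\le (1-\alpha_k(i)) Y_k + \alpha_k(i) \le Y_k + \hat\alpha_j .
\]
So $Y_k + \hat\alpha_j (m_{j+1}-k)$ is a nonnegative supermartingale for
$m_j \le k \le m_{j+1}$, with initial value $1 + 128H/\mu$. Also
\[
\frac{\beta\delta}{2\hat\alpha_j}
= \frac{\e_j^2 \mu n_j}{256\,\sigma^2H^2} \ge \ell_j .
\]
By the maximal inequality, the probability that $W_k(i) > \delta/2$ for some
$k \in [m_j,m_{j+1}]$ is at most $(129H/\mu) e^{-\ell_j}$.
The same holds for the mirror process built from $L$.

\emph{Step 2: the sweeps.}
Let $b = \lceil 4/(\hat\alpha_j\mu\tau) \rceil$, and call $b$ consecutive blocks
of $\tau$ steps a \emph{window}. A window has length at most
$5/(\hat\alpha_j\mu) = 5n_j/(128H)$. So we can fix $\lceil 20H \rceil \le 21H$
disjoint windows inside the stage.

Let $S \in [0,\tau]$ be the number of updates of $i$ in one block.
By (S2) and convexity, the conditional expectation of $e^{-S/\tau}$ given the
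past is at most $1 - (1-1/e)\mu \le e^{-0.6\mu}$.
By Markov's inequality, the probability that $i$ is updated fewer than
$\mu b\tau/2$ times in a given window is at most
\[
e^{-\mu b/10} \le \exp \left( -\frac{\mu n_j}{320H\tau} \right)
\le e^{-2^j\ell} \le e^{-\ell_j} .
\]
Since $\mu b\tau/2 \ge 2/\hat\alpha_j$, a window in which this happens for no $i$
is a sweep.

\emph{Step 3: induction over the stages.}
The total probability of the exceptional events in Steps 1 and 2, over all
components and stages, is at most
\[
\sum_{j=0}^J (2 \cdot 129 + 21) \frac{dH}{\mu} e^{-\ell_j}
\le 279 \cdot \frac{2}{1-1/e} \cdot \frac{dH}{\mu} e^{-\ell} \le \eta .
\]
Suppose that none of them occurs, and that $\nm{Q_{m_j}-Q^*} \le 4\e_j$, as is
the case for $j = 0$. Apply Lemma \ref{lem:path} and its mirror image with
$r = 5\e_j$, noting that $\delta \le \e_j$.
With $n = 0$, we get $\nm{Q_k-Q^*} \le 7\e_j$ throughout the stage.
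With $n = \lceil 20H \rceil$, we have $n\delta/4 \ge r$, so that
$\nm{Q_{m_{j+1}}-Q^*} \le 2\e_j$. For $j < J$ this is at most $4\e_{j+1}$.
By induction, $\nm{Q_t-Q^*} \le 7\e_J$.

Since $\ell_J = \ell$ and $n_J > (t+t_0)/2$,
\[
7\e_J \le \max \left\{ \frac{14Rt_0}{t+t_0}, \;
159\,\sigma H \sqrt{\frac{\ell}{\mu t}} \right\} .
\]
Put $x = 256\sigma^2H^2\ell/(\mu R^2)$, so that $t_0 \le x + 321H\tau\ell/\mu$.
Then
\[
\frac{t_0}{t+t_0} \le \min \left\{ 1, \frac{x}{t} \right\}
+ \frac{321H\tau\ell}{\mu t}
\le \sqrt{\frac{x}{t}} + \frac{321H\tau\ell}{\mu t} ,
\]
and \eqref{eq:rate} follows.
Theorem \ref{thm:main} is \eqref{eq:rate} for the types
$(R,4\kappa,D(R)\sqrt\kappa)$ and $(B,4h,4B)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

As in \cite{LCCWC24}, the error comes from taking a minimum over noisy estimates
of equally good actions. We begin with an estimate of this effect.

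\begin{lemma}\label{lem:max}
Let $A \ge 2$, and let $J_k(a)$, for $k \ge 1$ and $1 \le a \le A$, be
independent Bernoulli variables of mean $q \in (0,1/2]$.
Let $w_1,\ldots,w_n \ge 0$ have sum at least $1/2$.
For every integer $M \ge \max\{ n, (2\ln A)/q \}$,
\[
\E \max_a \sum_{k=1}^n w_k (q - J_k(a)) \ge \frac{1}{48} \sqrt{\frac{q\ln A}{M}} .
\]
\end{lemma}

\begin{proof}
Pad $w$ with zeros to length $M$. The left side is convex, positively homogeneous
and permutation invariant in $w$. Averaging over permutations shows that it is at
least $(2M)^{-1} \E \max_a Z_a$, where $Z_a = \sum_{k \le M} (q - J_k(a))$.
It remains to prove that $\E \max_a Z_a \ge \sqrt{Mq\ln A}/24$.

The variable $Z_1-Z_2$ has variance $v = 2Mq(1-q) \ge Mq \ge 1$, and fourth
moment at most $v + 3v^2 \le 4v^2$. By H\"older's inequality,
$\E|Z_1-Z_2| \ge \sqrt v/2$. Hence
$\E \max_a Z_a \ge \E|Z_1-Z_2|/2 \ge \sqrt{Mq}/4$, which suffices if
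$\ln A \le 36$.

If $\ln A > 36$, Lemma \ref{lem:KY} with $u^2 = (\ln A)/(9Mq)$ shows that
$Z_a \ge \sqrt{Mq\ln A}/3$ with probability at least $1/A$.
This happens for some $a$ with probability at least $1/2$.
The negative part of $\max_a Z_a$ has mean at most
$\E|Z_1|/2 \le \sqrt{Mq}/2$. Therefore
$\E \max_a Z_a \ge \sqrt{Mq\ln A}/6 - \sqrt{Mq}/2 \ge \sqrt{Mq\ln A}/12$.
\end{proof}

\begin{proof}[Proof of the theorem]
\emph{Step 1: the upper bound.}
Zero step sizes give error at most $B$, which suffices if $t \le h^2\ln(dt)$.
Otherwise apply the second part of Theorem \ref{thm:main} with $\eta = t^{-2}$,
so that $\ell \le C\ln(dt) \le Ct$.
By (F1) and $|F_i(Q^*,\xi) - Q^*(i)| \le B$, the error grows by at most $B$ per
step. So the exceptional event contributes at most $(t+1)B/t^2$ to the
expectation.

\emph{Step 2: the two instances.}
Let $A = d-2$, so that $\ln A \ge (\ln d)/2$.
For the first part, put $N = \lfloor h/2 \rfloor$ and $b = NB/h \in [B/3,B/2]$.
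For the second part, put $b = 1$. In both cases let $p = 1/N \le 1/20$.
There are two nonterminal states $x$ and $s$.
The state $x$ has one action. It costs $bp$, terminates with probability $p$, and
otherwise returns to $x$. Thus $Q^*(x) = b$.
The state $s$ has identical actions $1,\ldots,A$. Each use of one of them draws
independent Bernoulli variables $I$ and $J$, where $J$ has mean $q$.

\begin{itemize}
\item \emph{First instance.} Here $q = p$ and $\E I = 1-4p$.
The cost is $bp = B/h$. The next state is $x$ if $J = 1$, it is $s$ if $J = 0$
and $I = 1$, and it is $\partial$ otherwise.
So $s$ is left with probability $\nu = p(5-4p)$.
There is one further action, numbered $0$. It costs $bp$ and leads to $x$ or
$\partial$ with equal probabilities.
Then $Q^*(s,0) = bp + b/2$, and $Q^*(s,a) = 2bp/\nu \le b/2$ for $a \ge 1$.
This MDP belongs to $\mathcal{M}$.
\item \emph{Second instance.} Here $q = 1/2$ and $\E I = 1-p$.
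The cost is $p + 2J - 1$. The next state is $s$ if $I = 1$, and $\partial$
otherwise. So $s$ is left with probability $\nu = p$, and $Q^* = \one$.
As $T$ is a contraction with modulus $1-p$, we have $\kappa(1) \le N$.
\end{itemize}

Write $X_k = Q_k(x)$ and $V_k = v_{Q_k}(s)$.
Let $I_k(a), J_k(a)$ be the variables drawn for action $a \ge 1$ in passing from
$Q_k$ to $Q_{k+1}$, and let $\F_k$ be generated by all earlier samples.
The target in that update is, in the two instances respectively,
\[
G_k(a) = bp + J_k(a)X_k + (1-J_k(a)) I_k(a) V_k, \qquad
G_k(a) = p + 2J_k(a) - 1 + I_k(a)V_k .
\]

\emph{Step 3: the mean errors.}
Taking expectations in \eqref{eq:Q} gives
\begin{equation}\label{eq:X}
b - \E X_k = b \prod_{l<k} (1 - p\bar\alpha_l) \ge 0 .
\end{equation}
We use the inequality $1-y \ge e^{-2y}$ on $[0,1/2]$.
If $\sum_{k<t} \bar\alpha_k \le 7N$, then \eqref{eq:X} gives an error of at least
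$e^{-14}b$, and we are done. So assume that this sum exceeds $7N$.

Working backward from time $t-1$, form $2N$ consecutive blocks, each with step
size sum in $[1,2)$. Group them into $N$ adjacent pairs, of lengths
$n_1,\ldots,n_N$. The step sizes before the first block sum to more than $3N$.
Hence $\E X_k \ge (1-e^{-3})b \ge 0.95b$ for every $k$ in these blocks.

Put $e_k = Q^*(s,1) - \E Q_k(s,1)$ and $g_k = \E[ Q_k(s,1) - V_k ] \ge 0$.
Taking expectations in \eqref{eq:Q} and using $\E X_k \le b$, we get in both
instances
\[
e_{k+1} \ge (1 - \nu\bar\alpha_k) e_k + (1-\nu) \bar\alpha_k g_k, \qquad
e_0 \ge 0 .
\]
Now $\nu \le 5/N \le 1/4$, and the step sizes in the blocks sum to less than
$4N$. Therefore
\begin{equation}\label{eq:e}
e_t \ge \tfrac34 e^{-40} \sum_{u \mbox{\scriptsize\ in the blocks}}
\bar\alpha_u g_u .
\end{equation}

\emph{Step 4: a lower bound on $g_u$.}
Let $u$ lie in the later block of the $j$-th pair, and let $K$ be the set of
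times in that pair that precede $u$. We have
\[
Q_u(s,a) = \sum_{k<u} w_k G_k(a), \qquad
w_k := \bar\alpha_k \prod_{k<l<u} (1-\bar\alpha_l) .
\]
Here $|K| \le n_j$, and
$\sum_{k \in K} w_k = 1 - \prod_{k \in K} (1-\bar\alpha_k) \ge 1/2$.
Let $a^*$ be the smallest minimizer of $\sum_{k \in K} w_k J_k(a)$ over
$1 \le a \le A$. Since $V_u \le Q_u(s,a^*)$,
\begin{equation}\label{eq:g}
g_u \ge \sum_{k<u} w_k \E[ G_k(1) - G_k(a^*) ] .
\end{equation}
If $k$ precedes $K$, the vector $G_k$ is independent of $a^*$ and its components
have equal means. So these terms vanish.

Let $k \in K$ with $w_k > 0$, and put $\pi_k = q - \E[ J_k(a^*) | \F_k ]$.
This is a function of the earlier $J$ variables only. We claim that
$\pi_k \ge 0$. Define $a^\circ$ in the same way as $a^*$, but with the $k$-th
term omitted. Adding the two minimality inequalities gives
$J_k(a^*) \le J_k(a^\circ)$. The vector $J_k$ is independent of $\F_k$ and
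$a^\circ$ jointly, so $\E[ J_k(a^\circ) | \F_k ] = q$. This proves the claim.

The vector $I_k$ is independent of $\F_k$ and all the $J$ variables jointly.
In the second instance it follows that $\E[ G_k(1) - G_k(a^*) ] = 2\E\pi_k$.
In the first instance, since $0 \le V_k \le Q_k(s,0)$,
\[
\E[ G_k(1) - G_k(a^*) ] = \E[ \pi_k (X_k - (1-4p)V_k) ]
\ge \E[ \pi_k (X_k - Q_k(s,0)) ] .
\]
The updates of $X_k$ and $Q_k(s,0)$ never use the actions $1,\ldots,A$, so these
two variables are independent of $\pi_k$.
Also $\E Q_k(s,0) \le bp + b/2 \le 0.55b$, while $\E X_k \ge 0.95b$.
In both instances, then, $\E[ G_k(1) - G_k(a^*) ] \ge 0.4\, b\, \E\pi_k$.
By \eqref{eq:g} and Lemma \ref{lem:max},
\[
g_u \ge 0.4\, b\; \E \max_a \sum_{k \in K} w_k (q - J_k(a))
\ge \frac{b}{120} \sqrt{\frac{q\ln A}{M_j}}, \qquad
M_j := n_j + \left\lceil \frac{2\ln A}{q} \right\rceil .
\]

\emph{Step 5: summation.}
The step sizes in each later block sum to at least one, and
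$\sum_j M_j \le t + 3N(\ln A)/q$.
By \eqref{eq:e} and the convexity of $y \mapsto y^{-1/2}$,
\[
\E\nm{Q_t-Q^*} \ge e_t
\ge \frac{b}{C} \sqrt{\frac{qN^3\ln A}{t + 3N(\ln A)/q}}
\ge \frac{b}{C'} \min \left\{ qN, \sqrt{\frac{qN^3\ln A}{t}} \right\} .
\]
The value $q = 1/N$ gives the first part of the theorem, and $q = 1/2$ gives the
second.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:wait}
This example shows why theorems based on a global contraction do not apply.
There is one state with two actions, and $\gamma = 1$.
Waiting has mean cost $1$ and returns to the state.
Leaving costs $b \ge 1$ and terminates. Then
\[
TQ = (1 + \min\{ Q(1),Q(2) \},\; b), \qquad Q^* = (b+1,b) .
\]
Along the ray $Q = (y,b)$ with $y \le b$, the residual $TQ-Q$ equals $(1,0)$,
while the distance to $Q^*$ is unbounded. So $T$ is not a contraction in any
norm, and $\dot Q = TQ-Q$ is not globally exponentially stable.
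The scaled limit of this vector field vanishes at $(y,0)$ for all $y \le 0$, so
the criterion of \cite{BM00} fails as well.
If the cost of waiting is always $1$, the second part of Theorem \ref{thm:main}
applies with $B = h = b+1$. If it is $3$ or $-1$ with equal probabilities, the
first part applies.
\end{example}

\begin{example}\label{ex:disc}
Our results also sharpen the discounted theory.
Let $\gamma < 1$, let the costs lie in $[0,1]$, suppose that $\partial$ is never
reached, and let $Q_0 \in [0,(1-\gamma)^{-1}]^d$.
Adding $1$ to each cost and $(1-\gamma)^{-1}\one$ to $Q_0$ shifts $Q^*$ and every
$Q_t$ by the same vector. After this shift, (P) holds with $\cmin = 1$ and
$B = h = 2/(1-\gamma)$. By Theorem \ref{thm:main}, the synchronous algorithm has
error at most $\e$ with probability at least $1-\eta$ once
\[
t \ge \frac{C}{(1-\gamma)^4\e^2} \ln \frac{2d}{(1-\gamma)\eta}, \qquad
0 < \e \le \frac{1}{1-\gamma} .
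\]
Compared with Theorem \ref{thm:Li}, there is a single logarithm, the full range
of $\e$ is covered, and the bound holds for zero-sum games.
\end{example}

\begin{example}\label{ex:game}
The third part of Theorem \ref{thm:conv} does not extend to simultaneous moves.
Consider the following one-state recursive game \cite{Eve57}, with $\gamma = 1$
and two actions per player. The pair $(1,1)$ costs $0$ and repeats the state.
The other pairs terminate, at cost $1$ if the actions differ and at cost $0$
otherwise. Once the three terminating components of $Q$ are correct, $T$ maps the
remaining component $y$ to $1/(2-y)$ if $y \le 1$, and to $1$ if $y \ge 1$.
The only fixed point is $y = 1$, so Theorem \ref{thm:as} applies.
But for $y < 1$ the residual is $(1-y)^2/(2-y)$, so that $\kappa(R) = \infty$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

Q-learning converges at the rate $t^{-1/2}$ on every SSP problem with bounded
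costs that satisfies the Bertsekas--Tsitsiklis conditions.
Up to a logarithm, its worst-case sample complexity is quadratic in the horizon
for positive costs, and cubic for costs of both signs, when accuracy is measured
relative to the scale of the values and costs.
Our proofs rely on the order structure of the sampled Bellman maps, and so they
also apply to games.

Several questions remain. The step sizes \eqref{eq:steps} require upper bounds on
$H$, $\sigma$ and $\tau$ and a lower bound on $\mu$, and a schedule that adapts to
these quantities would be useful.
Theorem \ref{thm:low} concerns deterministic step sizes shared by all components.
It does not address data-dependent step sizes, averaging of the iterates, or
variance reduction.
Finally, we have not determined the optimal rate for simultaneous-move games such
as Example \ref{ex:game}, in which (P) fails and the condition number is
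infinite.

\end{document}
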